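# HOW CLOSE THE NEWTON–POTRA METHOD COMES TO THE SOLVABILITY LIMIT UNDER ω-CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the semi-local convergence criteria for the Newton–Potra method can be weakened. The smooth part of the equation has an $L$-Lipschitz derivative, and the divided differences of the other part have a concave modulus $\omega$. Suppose that $\omega(1/L)$ is small, that $\omega(t)/t^p$ is nonincreasing for some $p<1$, and that the distance between the last two initial points tends to zero. We prove that the largest initial residual guaranteeing convergence falls short of the largest one guaranteeing solvability by an amount of exact order $L\varrho^2$, where $\omega(\varrho)=L\varrho$. The criterion holds in all Banach spaces, and the matching counterexample is scalar. For a constant modulus $\varepsilon$, the best Kantorovich constant of the method is $\frac12-2\varepsilon+O(\varepsilon^2)$.

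2020 *Mathematics Subject Classification*: 65H10, 65J15, 49M15.

*Key words and phrases*: nondifferentiable operator, Newton–Potra method, semi-local convergence, sharp criterion, counterexample.

**1. Introduction.** Let $E_1,E_2$ be Banach spaces and $D\subseteq E_1$. This paper concerns the equation

$$H(x)\equiv F(x)+Q(x)=0,\tag{1.1}$$

in which $F:D\to E_2$ has a Fréchet derivative, while the continuous operator $Q:D\to E_2$ need not have one. We assume that $Q$ has divided differences, that is, bounded linear operators $Q(x;y)$ with $Q(x;y)(x-y)=Q(x)-Q(y)$.

Zabrejko and Nguen [12] analysed the iteration that inverts $F'(x_n)$ alone, and Cătinaş [4] added $Q(x_n;x_{n-1})$ to this operator. Adding Potra's three-point expression [8] instead gives the Newton–Potra method

$$\begin{aligned}x_{n+1}&=x_n-A_n^{-1}H(x_n),\qquad A_n=F'(x_n)+P_n,\qquad n\ge0,\\ P_n&=Q(x_n;x_{n-1})+Q(x_{n-2};x_n)-Q(x_{n-2};x_{n-1}).\end{aligned}\tag{1.2}$$

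For its theory under Lipschitz conditions see [2]. The work closest to ours is that of Argyros, Shakhno, Shunkin and Yarmola [3]. They proved semi-local convergence of (1.2) under ω- and ε-conditions on first-order divided differences, which allow $Q$ to be nondifferentiable. Criteria can also be derived with the majorizing sequences for Newton-like methods of Rheinboldt [9], Dennis [6], and Chen and Yamamoto [5]; see [1] for later refinements. These are all sufficient conditions, and they do not say how much room for improvement remains.

We measure this room when $F'$ is Lipschitz continuous. The initial residual admitted by any criterion is at most a number $\eta_0$, beyond which (1.1) may have no solution. For small moduli $\omega$ that grow no faster than $t^p$ with $p<1$, we show that the best criterion stops short of $\eta_0$ by a quantity of exact order $L\varrho^2$, where $\omega(\varrho)=L\varrho$ (Corollary 3.3). For $L=1$ this order is $\varepsilon^2$ if $\omega\equiv\varepsilon$, and $K^{2/(1-p)}$ if $\omega(t)=Kt^p$. By comparison, when $\omega\equiv\varepsilon$ the criterion of [3] loses an amount of order $1$, and the usual majorizing sequence loses an amount of order $\varepsilon$ (Remark 2.4).

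Instead of majorizing the steps of (1.2), we bound its distance from an auxiliary process in which only $F$ is linearized. That process is Newton's method for a point-based approximation in the sense of Robinson [10], and its majorant is of the type used in [12]. Comparing a perturbed iteration with an exact one is familiar from rounding error analysis [11]. For a different treatment of perturbations in Kantorovich's theorem see [7].

**2. Semi-local convergence.** We write $U(x,t)$ and $\overline{U(x,t)}$ for open and closed balls. Throughout, $L>0$, and $\omega:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and concave, with $\omega(0)>0$ allowed. Thus $\omega$ is subadditive and $\omega(t)/t$ is nonincreasing.

Let $x_{-2},x_{-1},x_0\in D$ and let $A_0$ be invertible. Our conditions are that, for all $x,y,u,v\in D$,

$$\|A_0^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\tag{2.1}$$

$$\|A_0^{-1}(Q(x;y)-Q(u;v))\|\le\omega(\max\{\|x-u\|,\|y-v\|\}),\tag{2.2}$$

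$$\|A_0^{-1}H(x_0)\|\le\eta,\qquad\|x_0-x_{-1}\|\le\alpha.\tag{2.3}$$

A two-variable modulus $\omega_2$ as in [3] gives (2.2) for any concave $\omega$ with $\omega(t)\ge\omega_2(t,t)$. No bound on $\|x_{-1}-x_{-2}\|$ is needed.

Assume $2\omega(\alpha)<1$ and put

$$k(t)=\omega(t+\alpha)+\omega(\alpha),\qquad\mu(t)=1-Lt-k(t),\qquad f(t)=\eta-\int_0^t\mu(\tau)\,d\tau.$$

Let $r\in(0,1/L]$ be the zero of $\mu$, and let $\eta_\alpha=\int_0^r\mu(\tau)\,d\tau$. In this section we suppose that

$$0<\eta<\eta_\alpha,\qquad\overline{U(x_0,r)}\subset D,\tag{2.4}$$

and we define $\sigma>0$ by

$$\eta=\eta_\alpha-L\sigma^2/2.$$

The function $f$ decreases on $[0,r]$ and has a zero $t^*\in(\eta,r)$. Put $t_0=0$ and $t_1=\eta$. For $n\ge1$, let $t_{n+1}$ be the unique number in $(t_n,t^*)$ with

$$f(t_{n+1})=L(t_{n+1}-t_n)^2/2.\tag{2.5}$$

Then $t_n\uparrow t^*$. We write $s_n=t_{n+1}-t_n$ and $\mu_n=\mu(t_n)$.

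In the proofs of this section we replace $H$ by $x\mapsto LA_0^{-1}H(x_0+x/L)$, so that $L=1$, $x_0=0$ and $A_0=I$.

LEMMA 2.1. *Let* (2.1)–(2.4) *hold. There is a sequence with $y_0=x_0$, $y_1=x_1$ and*

$$F(y_n)+F'(y_n)(y_{n+1}-y_n)+Q(y_{n+1})=0,\qquad n\ge1,\tag{2.6}$$

*such that $\|y_{n+1}-y_n\|\le s_n$ for all $n\ge0$. Its limit $x^*$ is the only solution of* (1.1) *in $U(x_0,r)$.*

*Proof.* Compare $Q(x;y)$ with $Q(x_0;x_{-1})$, and $Q(x_{-2};x_0)$ with $Q(x_{-2};x_{-1})$. By (2.2),

$$\|Q(x;y)-P_0\|\le k(t)\qquad\text{if }\|x\|,\|y\|\le t\le r.\tag{2.7}$$

Let $\|x\|\le t$ and $\|y-x\|\le s\le r-t$. Applying (2.7) on the pieces of finer and finer partitions of the segment $[x,y]$, we get

$$\|Q(y)-Q(x)-P_0(y-x)\|\le\int_t^{t+s}k(\tau)\,d\tau.\tag{2.8}$$

Since $x_1=-H(0)$ and $F'(0)+P_0=I$, it follows that $\|y_1\|\le t_1$ and

$$\|H(y_1)\|\le\eta^2/2+\int_0^\eta k(\tau)\,d\tau=f(t_1).$$

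Suppose that $n\ge1$, $\|y_n\|\le t_n$ and $\|H(y_n)\|\le f(t_n)$. On $\overline{U(y_n,s_n)}$ define

$$S(y)=y_n-H(y_n)+(F'(0)-F'(y_n))(y-y_n)-[Q(y)-Q(y_n)-P_0(y-y_n)].$$

By (2.8) and (2.5),

$$\|S(y)-y_n\|\le f(t_n)+t_ns_n+\int_{t_n}^{t_{n+1}}k(\tau)\,d\tau=s_n.$$

By (2.7), $S$ is Lipschitz with constant $t_n+k(t_{n+1})<1$. Its fixed point $y_{n+1}$ satisfies (2.6). Hence $\|H(y_{n+1})\|\le s_n^2/2=f(t_{n+1})$, which completes the induction.

Thus $y_n$ converges to a solution $x^*$, and $\|y_n-x^*\|\le t^*-t_n$. Uniqueness holds because (2.1) and (2.7) give $\|H(x)-H(y)\|\ge\mu(t)\|x-y\|$ on $\overline{U(0,t)}$ for each $t<r$. ∎

Put $\delta_n=\|x_n-y_n\|$, so that $\delta_0=\delta_1=0$. For $n\ge1$, (1.2) and (2.6) yield

$$\begin{aligned}A_n(x_{n+1}-y_{n+1})={}&F(y_n)-F(x_n)-F'(x_n)(y_n-x_n)\\&+(F'(y_n)-F'(x_n))(y_{n+1}-y_n)\\&+(Q(x_n;y_{n+1})-P_n)(y_{n+1}-x_n).\end{aligned}$$

In the normalized setting, as long as $x_n\in U(0,r)$, we therefore have

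$$\|A_n(x_{n+1}-y_{n+1})\|\le\delta_n(s_n+\delta_n/2)+\|Q(x_n;y_{n+1})-P_n\|(s_n+\delta_n).\tag{2.9}$$

THEOREM 2.2. *Let* (2.1)–(2.4) *hold, and let $\omega(t)/t^p$ be nonincreasing for some $p\in[0,1)$. Suppose that*

$$\omega(\sigma)\le\frac{(1-p)^2}{256}\,L\sigma.\tag{2.10}$$

*Then all iterates of* (1.2) *exist, lie in $U(x_0,r)$ and converge to $x^*$, with*

$$\|x_n-x^*\|\le t^*-t_n+\sum_{j=1}^{n-1}10^{\,j-n}s_j.\tag{2.11}$$

*Proof.* Let $C=16/(1-p)\ge16$ and $w_n=\omega(\mu_n)$. We first establish some scalar inequalities.

For all $n\ge0$ we have $f(t_{n+1})\ge s_n^2/2$. Also $0\le\mu(t)\le\mu_{n+1}-(t-t_{n+1})$ on $[t_{n+1},r]$. Consequently,

$$\frac{s_n^2+\sigma^2}{2}\le f(t_{n+1})+\frac{\sigma^2}2=\int_{t_{n+1}}^r\mu(\tau)\,d\tau\le\frac{\mu_{n+1}^2}{2}.$$

In particular $\mu_n\ge\sigma$, so (2.10) implies $w_n\le\mu_n/C^2$. Subadditivity of $\omega$ gives

$$s_n\le\mu_n-\mu_{n+1}\le s_n+\omega(s_n),\qquad r-t_n\le\mu_n\le r-t_n+\omega(r-t_n).$$

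Together with $s_n\le\mu_{n+1}$, these inequalities show that

$$s_n\le\mu_n/2,\qquad\mu_n\le3\mu_{n+1},\qquad w_n\le3w_{n+1},\qquad r-t_n\ge\mu_n-w_n.$$

Moreover $s_n/\mu_n\le2^{p-1}(\mu_{n+1}/\mu_n)^p$, and $2^{p-1}\le(1+p)/2=1-8/C$. As $\omega(t)/t^p$ is nonincreasing,

$$w_ns_n/\mu_n\le(1-8/C)\,w_{n+1}.\tag{2.12}$$

We now prove by induction that $x_n$ exists and $\delta_n\le Cw_n$. This bound implies $\delta_n\le\mu_n/16<r-t_n$, and hence $x_n\in U(0,r)$. It is true for $n=0,1$. Assume it up to some $n\ge1$. Then $\delta_{n-1}\le3\mu_n/16$, so

$$\|x_n-x_{n-1}\|\le s_{n-1}+\delta_n+\delta_{n-1}\le2\mu_n,\qquad\|y_{n+1}-x_{n-1}\|\le s_n+s_{n-1}+\delta_{n-1}\le2\mu_n.$$

From (2.2) we obtain $\|P_n-Q(x_n;x_{n-1})\|\le2w_n$, and then

$$\|P_n-Q(x_n;y_{n+1})\|\le4w_n,\qquad\|P_n-Q(y_n;y_{n-1})\|\le3w_n.$$

The last estimate and (2.7) give

$$\|A_n-I\|\le t_n+\delta_n+k(t_n)+3w_n\le1-\Bigl(1-\frac{C+3}{C^2}\Bigr)\mu_n<1.$$

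Thus $A_n$ is invertible, and (2.9) implies

$$\Bigl(1-\frac{C+3}{C^2}\Bigr)\delta_{n+1}\le\frac{w_n}{\mu_n}\bigl((C+4)s_n+(C/2+4)\delta_n\bigr).\tag{2.13}$$

By (2.12) and the inequality $w_n\delta_n/\mu_n\le3w_{n+1}/C$, the right side is at most

$$\Bigl((C+4)\Bigl(1-\frac8C\Bigr)+\frac32+\frac{12}C\Bigr)w_{n+1}\le\Bigl(C-\frac52\Bigr)w_{n+1}\le\Bigl(1-\frac{C+3}{C^2}\Bigr)Cw_{n+1}.$$

This completes the induction. Finally, (2.13) also gives

$$\delta_{n+1}\le\frac{C+4}{C^2-C-3}(s_n+\delta_n)\le\frac{s_n+\delta_n}{10}.$$

This proves (2.11), and convergence follows because $s_n\to0$. ∎

For a constant modulus the same approach gives better constants. This case, with $F'$ Lipschitz, is the setting of the first numerical example in [3].

THEOREM 2.3. *Let* (2.1)–(2.4) *hold with $\omega\equiv\varepsilon$, where $0<\varepsilon<1/5$. Suppose that*

$$2L\eta\le(1-2\varepsilon)^2\Bigl(1-\frac{81\varepsilon^2}{(1+4\varepsilon)^2}\Bigr).\tag{2.14}$$

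*Then all iterates of* (1.2) *exist, lie in $U(x_0,r)$ and converge to $x^*$.*

*Proof.* Here $\mu(t)=1-2\varepsilon-t=r-t$ and $2f(t)=\mu(t)^2-\sigma^2$. Put $v_n=\sigma/\mu_n\in(0,1)$ and $a=v_1$. For $n\ge1$, equation (2.5) gives

$$s_n=\frac{1-v_n^2}{2}\,\mu_n,\qquad v_{n+1}=\frac{2v_n}{1+v_n^2}.$$

Condition (2.14) is equivalent to $\sigma/\varepsilon\ge9-6v_0$, so $\sigma/\varepsilon\ge9-6a$.

For $n\ge1$ set $\lambda_n=1-a/v_n$ and $d_n=(2+v_n)\lambda_n$. Then $0\le d_n\le3(1-a)$. We show by induction that $\delta_n\le\varepsilon d_n$. This is true for $n=1$. If it holds for $n$, then

$$\mu_n-\varepsilon-\delta_n\ge\mu_n-\varepsilon-\varepsilon d_n\ge(2+3(1-a))\varepsilon>0,\tag{2.15}$$

and in particular $x_n\in U(0,r)$. By (2.2), $\|P_n-P_0\|\le3\varepsilon$ and $\|P_n-Q(x_n;y_{n+1})\|\le2\varepsilon$. Hence $\|A_n-I\|\le1-(\mu_n-\varepsilon-\delta_n)$. So $A_n$ is invertible, and (2.9) gives

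$$(\mu_n-\varepsilon-\delta_n)\delta_{n+1}\le(\delta_n+2\varepsilon)s_n+(\delta_n/2+2\varepsilon)\delta_n.\tag{2.16}$$

It therefore suffices to verify that

$$\frac{\mu_nd_{n+1}-(d_n+2)s_n}{\varepsilon}-(1+d_n)d_{n+1}-d_n\Bigl(\frac{d_n}2+2\Bigr)\ge0.\tag{2.17}$$

Write $v=v_n$, $\lambda=\lambda_n$, $\bar\lambda=1-\lambda$, $m=(1-v^2)/(1+v^2)$ and $l=(1+4v+v^2)/2$. Substituting $a=v\bar\lambda$, we find

$$\begin{gathered}d_{n+1}=m(1+v+v^2)\bar\lambda+(2+v_{n+1})\lambda,\\ \mu_nd_{n+1}-(d_n+2)s_n=\sigma\bigl(m\bar\lambda+(m+l)\lambda\bigr),\qquad\sigma/\varepsilon\ge(9-6v)\bar\lambda+9\lambda.\end{gathered}$$

Thus the left side of (2.17) is at least $B_0\bar\lambda^2+B_1\lambda\bar\lambda+B_2\lambda^2$, where

$$\begin{aligned}B_0&=m(1-v)(8+v),\\ B_1&=m(15-10v-4v^2-v^3)+(9-6v)l-6-2v-v_{n+1},\\ B_2&=\frac{3+v(12-29v+24v^2)+8v^4}{2(1+v^2)}.\end{aligned}$$

Clearly $B_0\ge0$, and $B_2>0$ because $29^2<4\cdot12\cdot24$. Using $m\ge1-v$, $v_{n+1}\le1$ and $v^3\le v^2\le v$, we get

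$$B_1\ge15(1-v)^2+\tfrac12(1-v)(21v-5)=\tfrac12(1-v)(25-9v)\ge0.$$

This proves (2.17) and completes the induction. Now (2.15) and (2.16) give

$$\delta_{n+1}\le s_n+\frac{2+\frac32(1-a)}{2+3(1-a)}\,\delta_n.$$

Since $a<1$ and $s_n\to0$, we conclude that $\delta_n\to0$. ∎

REMARK 2.4. Take $\omega_1^0(t)=\omega_1(t)=Lt$ and $\omega_2^0=\omega_2\equiv\varepsilon$ in [3, Theorem 2.1]. The equation for the radius in that theorem is then quadratic, and an admissible root requires

$$L\eta\le\bigl(2\sqrt{1-3\varepsilon}-\sqrt{2-2\varepsilon}\bigr)^2=6-4\sqrt2+O(\varepsilon).\tag{2.18}$$

The estimates of [3] can be used more economically in a majorizing sequence of the kind found in [5, 6, 9]. This sequence is given by $u_0=0$, $u_1=L\eta$ and

$$u_{n+1}-u_n=\frac{(u_n-u_{n-1})/2+2\varepsilon}{1-3\varepsilon-u_n}\,(u_n-u_{n-1}).$$

The quantity $(1-5\varepsilon-u_n)^2-(u_n-u_{n-1})^2-4\varepsilon(u_n-u_{n-1})$ does not depend on $n\ge1$. If the sequence converges, this quantity is nonnegative, which for $n=1$ means

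$$L\eta\le\frac{(1-5\varepsilon)^2}{2(1-3\varepsilon)}=\frac12-\frac72\varepsilon+O(\varepsilon^2).\tag{2.19}$$

The bound on $L\eta$ in (2.14) exceeds that in (2.19) by

$$\frac{3\varepsilon(1-5\varepsilon)(1-17\varepsilon+92\varepsilon^2-52\varepsilon^3)}{2(1-3\varepsilon)(1+4\varepsilon)^2}.$$

This is positive for all $0<\varepsilon<1/5$, since the cubic factor exceeds $(1-9\varepsilon)^2$. The comparison concerns a single Lipschitz constant on the ball in (2.4). We do not use the additional center constants of [3].

**3. Limits of improvement.** Let $2\omega(0)<1$, and let $\eta_0$ be the value of $\eta_\alpha$ at $\alpha=0$:

$$\eta_0=\max_{t\ge0}\int_0^t\bigl(1-L\tau-\omega(\tau)-\omega(0)\bigr)\,d\tau.$$

Since $\eta_\alpha\to\eta_0$ as $\alpha\to0$, Lemma 2.1 gives a solution whenever $\eta<\eta_0$, $\alpha$ is small and $\overline{U(x_0,1/L)}\subset D$. We first check that $\eta_0$ is the exact solvability limit.

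Take $L=1$, $D=\mathbb R$, $\varepsilon=\omega(0)$ and $\alpha,\beta>0$. Put $x_0=0$, $x_{-1}=-\alpha$, $x_{-2}=-\alpha-\beta$ and $\xi=\varepsilon\beta/(\alpha+\beta)$. Define

$$F(t)=\eta-(1+\xi)t+\frac{t^2}2,\qquad Q(t)=\int_0^tq(\tau)\,d\tau,\qquad q(t)=\begin{cases}2\varepsilon,&t<-\alpha,\\ \varepsilon,&-\alpha\le t<0,\\ \varepsilon+\omega(\min\{t,1\}),&t\ge0.\end{cases}\tag{3.1}$$

We have $|q(t)-q(t')|\le\omega(|t-t'|)$, and $Q(x;y)$ is the mean of $q$ between $x$ and $y$, with $Q(x;x)=q(x)$. Also $P_0=\xi$, so $A_0=-1$. Hence (2.1)–(2.3) hold.

The function $H$ decreases for $t<0$ and increases for $t>1$. Comparing it on $[0,1]$ with the integral defining $\eta_0$, we obtain

$$\eta-\eta_0-\xi\le\min_{\mathbb R}H\le\eta-\eta_0.\tag{3.2}$$

So if $\eta>\eta_0$ and $\beta$ is small, there is no solution.

The next theorem shows that the method can fail before this limit is reached. In particular, the constant in (2.10) cannot be replaced by an arbitrarily large one.

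THEOREM 3.1. *There are absolute constants $c\in(0,1/10)$ and $\Theta>1$ with the following property. Let $\omega(1/L)\le c$, and let $\sigma>0$ satisfy*

$$\omega(\sigma)\ge\Theta L\sigma.$$

*Then for every $\alpha>0$ there are $F,Q:\mathbb R\to\mathbb R$ and distinct initial points such that:*

- *conditions* (2.1)–(2.3) *hold with $\eta=\eta_0-L\sigma^2/2$;*
- *equation* (1.1) *has a solution in $U(x_0,1/L)$;*
- *process* (1.2) *reaches an index $n$ with $A_n=0$ and $H(x_n)\ne0$.*

*Proof.* We may take $L=1$. We follow the iterates for (3.1) until their steps are of order $\sigma$, and then alter $Q$ on a single step. The constant $c$ is chosen small first, and then $\Theta$ is chosen large.

*Step 1: a model of the breakdown.* By Potra's method for a scalar function we mean (1.2) with that function as $Q$ and with $F=0$. Fix nondecreasing functions $b_0,b_1\in C^2(\mathbb R)$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, such that

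$$b_0(1/4)=b_1(1/4)=1/16,\qquad b_0(1/8)=1/32,\qquad b_1(1/8)=3/64.$$

Let $b_\tau=(1-\tau)b_0+\tau b_1$ for $\tau\in[0,1]$. Apply Potra's method to $b_\tau$ from the points $-2,0,1$. The first two slopes are $4/3$ and $1/2$, and the new points are $1/4$ and $1/8$. The third slope is

$$\frac{11}{28}-\frac{64}7\,b_\tau(1/8),$$

which equals $3/28$ for $\tau=0$ and $-1/28$ for $\tau=1$.

All denominators in this calculation, as well as $b_\tau(1/8)$, are bounded away from zero uniformly in $\tau$. By continuity there is an absolute $\gamma\in(0,1)$ with the following property. Let $|a-2|\le\gamma$, and let $e$ be continuous on $[-3,1]$ with $|e|\le\gamma$. Then, for every $\tau$, two steps of Potra's method for $b_\tau+e$ from $-a,0,1$ are defined and do not end at a root. Furthermore, the third slope is continuous in $\tau$ and has opposite signs at $\tau=0$ and $\tau=1$. Hence it vanishes for some $\tau$.

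*Step 2: the iterates for* (3.1). Below, $O(c)$ denotes a quantity bounded by an absolute multiple of $c$. Since $\omega(t)\le ct$ for $t\ge1$, the hypothesis forces $\sigma<1$, and so $\sigma\le c/\Theta$.

Use (3.1) with $\eta=\eta_0-\sigma^2/2$ and with $\beta$ so small that $\xi\le\sigma^2/2$. As $0\le q-\xi\le2c$, the minimum of $H$ is attained at a point $\bar r\in[1-2c,1]$, where $H'(\bar r)=0$. By (3.2), $-\sigma^2\le H(\bar r)<0$. Put $z_n=\bar r-x_n$.

We have $H(t)=(1-t)^2/2+O(c)$ on $[0,1]$, and $A_n=x_n-1+O(c)$. Therefore $z_n=2^{-n}+O(c)$ for $0\le n\le3$. By concavity of $\omega$, the function $q$ is Lipschitz with constant $4c$ on $[1/4,1]$. On that interval it follows that

$$H(t)=H(\bar r)+\bigl(\tfrac12+O(c)\bigr)(\bar r-t)^2.\tag{3.3}$$

Suppose that $n\ge3$, that $z_n\ge\sigma/c$, and that $0.4\le z_j/z_{j-1}\le0.6$ for $1\le j\le n$. Then $x_{n-2},x_{n-1},x_n\in[1/4,\bar r]$, and $|P_n-q(\bar r)|\le12cz_{n-2}\le75cz_n$. Since $F'(\bar r)+q(\bar r)=0$, we get

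$$A_n=-(1+O(c))z_n,\qquad H(x_n)=\bigl(\tfrac12+O(c)\bigr)z_n^2,\qquad z_{n+1}=\bigl(\tfrac12+O(c)\bigr)z_n.$$

The implied constants do not depend on $n$. For small $c$, the induction thus continues up to the first index $N$ with $z_N<\sigma/c$. Since $\sigma/c\le1/\Theta$, we have $N\ge4$ for large $\Theta$.

Let $s=x_N-x_{N-1}$ and $a=(x_{N-1}-x_{N-2})/s$. Then

$$\sigma\le0.4\,\sigma/c\le s\le1.5\,\sigma/c\le1.5/\Theta,\qquad z_{N-1}\le2.5\,s,\qquad a=2+O(c).$$

For small $c$ and large $\Theta$ we have $|a-2|\le\gamma$ and

$$[x_{N-1}-3s,\,x_N]\subset[\bar r-6s,\,\bar r]\subset[3/4,1].$$

By (3.3), $|H|\le36s^2$ on $[x_{N-1}-3s,x_N]$.

*Step 3: the alteration.* Let $G=36/\gamma$, and define

$$\widetilde Q(t)=Q(t)-Gs^2\,b_\tau\Bigl(\frac{t-x_{N-1}}s\Bigr),\qquad\widetilde H=F+\widetilde Q.$$

Nothing changes on $(-\infty,x_{N-1}]$, so $A_0$ and $x_1,\dots,x_N$ remain the same. A solution exists in $(0,\bar r)$, because $\widetilde H(0)>0>\widetilde H(\bar r)$.

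As $F$ is quadratic, Potra's three-point expression for $F$ equals $F'(x_n)$. So (1.2) is Potra's method for $\widetilde H$. That method is invariant under affine changes of the variable and under multiplication of the function by a nonzero constant. Now

$$-\frac{\widetilde H(x_{N-1}+su)}{Gs^2}=b_\tau(u)+e(u),$$

where $e$ does not depend on $\tau$ and $|e|\le\gamma$ on $[-3,1]$. By Step 1 we can choose $\tau$ so that $A_{N+2}=0$ and $\widetilde H(x_{N+2})\ne0$.

*Step 4: the modulus is unchanged.* The function $\widetilde Q$ is a primitive of $\tilde q=q-\chi$. Here $\chi\ge0$ vanishes outside $[x_{N-1},x_N]$ and satisfies

$$|\chi(t)-\chi(t')|\le M\min\{|t-t'|,s\}$$

with an absolute constant $M$. Since $\omega(s)\ge\omega(\sigma)\ge\Theta cs/1.5$, we may take $\Theta$ so large that $\omega(s)\ge(M+1)s$.

Let $\ell\le2c$ be the right derivative of $\omega$ at $1/2$. The function $\psi(h)=\omega(h)-\ell\min\{h,1/2\}$ is nonnegative and nondecreasing. It is concave on $[0,1/2]$, and $\psi(s)\ge Ms$. Hence

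$$M\min\{h,s\}+\ell\min\{h,1/2\}\le\omega(h),\qquad h\ge0.\tag{3.4}$$

Let $t'<t$ and $h=t-t'$. We claim that $|\tilde q(t)-\tilde q(t')|\le\omega(h)$. There are three cases.

- If $t'\ge1/2$, then $0\le q(t)-q(t')\le\ell\min\{h,1/2\}$, and (3.4) applies.
- If $t'<1/2$ and $\chi(t)>0$, then $\chi(t')=0$. Both $q(t)-q(t')$ and $\chi(t)$ lie in $[0,\omega(h)]$, so they differ by at most $\omega(h)$.
- If $t'<1/2$ and $\chi(t)=0$, then $\tilde q=q$ at both points.

This proves the claim, and so $\widetilde Q$ satisfies (2.2). ∎

The failure is not confined to an exact division by zero. For $\tau$ slightly below the first zero of $A_{N+2}$, the iterate $x_{N+3}$ exists but lies outside any prescribed bounded interval. This persists under small changes of the initial points.

For a constant modulus we can give an explicit bound. As in the test problem of [3], the example is a planar system whose nondifferentiable part is made of absolute values.

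THEOREM 3.2. *Let $0<\varepsilon\le1/5$, $\alpha>0$ and*

$$(1-2\varepsilon)^2-\varepsilon^2<2L\eta<(1-2\varepsilon)^2.$$

*On $\mathbb R^2$ with the $\ell_1$-norm there are a smooth $F$, a componentwise piecewise linear $Q$ with diagonal divided differences, and initial points satisfying* (2.1)–(2.3) *with $\omega\equiv\varepsilon$, for which* (1.1) *is solvable but one of the linear systems in* (1.2) *is inconsistent.*

*Proof.* Rescaling preserves $L\eta$. We may therefore assume that $L>1$ and that there is $h<\eta$ with $(1-2\varepsilon)^2-\varepsilon^2<2h<(1-2\varepsilon)^2$. Put $z_0=1-\varepsilon-\varepsilon/(1+\xi)$, where $\xi>0$ is so small that $\zeta=\sqrt{z_0^2-2h}$ lies in $(0,\varepsilon)$.

The function $g_a(t)=\frac\varepsilon2(|t+a|-|t|-a)$ has slope $\varepsilon$ on $[-a,0]$ and slope $0$ elsewhere. For $a=\alpha/2$ and $0<\tau\le a$ define

$$F(u,v)=\begin{pmatrix}z_0u-u^2/2-h\\(z_0-u)v+\tau\varphi(u)\end{pmatrix},\qquad Q(u,v)=\begin{pmatrix}g_a(u)\\ g_\tau(v)\end{pmatrix}.$$

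The function $\varphi$ will be smooth, compactly supported and independent of $\tau$, with $\varphi'(0)=0$. The diagonal divided differences of $Q$ have entries in $[0,\varepsilon]$; we use $0$ when two coordinates coincide.

Take $x_0=0$, $x_{-1}=-(a,\tau)$ and $x_{-2}=(1+\xi)x_{-1}$. Then $P_0=(1-z_0)I$ and $A_0=I$. The derivative $F'$ is Lipschitz with constant $1+\tau\max|\varphi''|$, and $\|H(x_0)\|=h+\tau|\varphi(0)|$. So (2.1)–(2.3) hold for small $\tau$, and Lemma 2.1 gives a solution. It remains to choose $\varphi$.

Write $x_n=(u_n,\tau\nu_n)$ and $z_n=z_0-u_n$. The first coordinates depend on neither $\varphi$ nor $\tau$. We have $u_1=h$ and $z_1>(1-4\varepsilon^2)/2>2\varepsilon$. The first diagonal entry of $P_1$ lies in $(-\varepsilon,0)$, so that of $A_1$ exceeds $z_1/2$. The first component of $H(x_1)$ is $(\zeta^2-z_1^2)/2$, and hence $0<z_2<z_1$.

From then on the first diagonal entry of $P_n$ vanishes. While $z_n\ge\varepsilon$, we have

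$$z_{n+1}=\frac{z_n^2+\zeta^2}{2z_n}\in(\zeta,z_n).$$

This recurrence converges to $\zeta<\varepsilon$. So there is a first $N\ge2$ with $0<z_N<\varepsilon$, and $u_0<u_1<\dots<u_N$.

We prescribe $\nu_n=-n/N$ for $0\le n<N$, and $\nu_N=y>0$. Let $\pi_n$ be the second diagonal entry of $P_n$ at these points. Then $\pi_n=\varepsilon$ for $1\le n<N$, while

$$\pi_N=\varepsilon\Bigl(\frac{N-1}{N-1+Ny}+\frac{N-2}{N-2+Ny}-1\Bigr).$$

As $y$ ranges over $(0,\infty)$, this takes every value in $(-\varepsilon,0)$. Choose $y$ so that $\pi_N=-z_N$.

Require $\varphi'(u_n)=0$ for $0\le n\le N$. After division by $\tau$, the second row of the linear system at step $n$ reads

$$(z_n+\pi_n)(\nu_{n+1}-\nu_n)=\nu_n(u_{n+1}-u_n)-z_n\nu_n-g_1(\nu_n)-\varphi(u_n).$$

For $n<N$ the matrix $A_n$ is invertible, and we choose $\varphi(u_n)$ so that the prescribed values satisfy this equation. For $n=N$ the left side vanishes, and $u_{N+1}$ is fixed by the first row. We choose $\varphi(u_N)$ so that the right side is nonzero. These finitely many conditions at distinct points do not involve $\tau$, so a suitable $\varphi$ exists. ∎

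We can now describe the best possible criterion. Consider all problems in Banach spaces that satisfy (2.1)–(2.3) and $\overline{U(x_0,1/L)}\subset D$. Let $\eta^*(\alpha)$ be the supremum of those $\eta>0$ for which (1.2) is well defined and converges to a solution for every such problem, with $\sup\emptyset=0$. This quantity is nonincreasing in $\alpha$, and we put $\eta^*=\lim_{\alpha\downarrow0}\eta^*(\alpha)$.

COROLLARY 3.3. (a) *Let $0<\omega(1/L)\le c$, and let $\omega(t)/t^p$ be nonincreasing for some $p\in[0,1)$. If $\varrho$ is the positive root of $\omega(\varrho)=L\varrho$, then*

$$\Theta^{-2/(1-p)}\,\frac{L\varrho^2}2\;\le\;\eta_0-\eta^*\;\le\;\Bigl(\frac{16}{1-p}\Bigr)^{4/(1-p)}\frac{L\varrho^2}2.$$

(b) *If $\omega\equiv\varepsilon$ with $0<\varepsilon<1/5$, then*

$$(1-2\varepsilon)^2-81\varepsilon^2\le2L\eta^*\le(1-2\varepsilon)^2-\varepsilon^2.$$

*In particular, $L\eta^*=\frac12-2\varepsilon+O(\varepsilon^2)$.*

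*Proof.* The ratio $\omega(\sigma)/(L\sigma)$ is at most $(\varrho/\sigma)^{1-p}$ for $\sigma\ge\varrho$, and at least $(\varrho/\sigma)^{1-p}$ for $\sigma\le\varrho$.

Thus (2.10) holds for $\sigma=(16/(1-p))^{2/(1-p)}\varrho$. Theorem 2.2 gives $\eta^*(\alpha)\ge\eta_\alpha-L\sigma^2/2$, an inequality that is trivial when its right side is not positive. Letting $\alpha\to0$ proves the upper bound in (a). The lower bound follows from Theorem 3.1 with $\sigma=\Theta^{-1/(1-p)}\varrho$.

Part (b) follows from Theorems 2.3 and 3.2. ∎

**4. Numerical comparison.** The table lists rounded bounds on $L\eta$ for $\omega\equiv\varepsilon$. The first three come from the criteria compared in Remark 2.4. Above the fourth the method can break down, and above the fifth there may be no solution.

| $\varepsilon$ | Criterion (2.18) of [3] | Majorant (2.19) | Theorem 2.3 | Theorem 3.2 | $L\eta_0$ |
|---|---|---|---|---|---|
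| 0.01 | 0.31657 | 0.46521 | 0.47660 | 0.48015 | 0.48020 |
| 0.02 | 0.29060 | 0.43085 | 0.44800 | 0.46060 | 0.46080 |
| 0.05 | 0.21669 | 0.33088 | 0.34805 | 0.40375 | 0.40500 |
| 0.10 | 0.11001 | 0.17857 | 0.18776 | 0.31500 | 0.32000 |
| 0.18 | 0.00575 | 0.01087 | 0.02312 | 0.18860 | 0.20480 |

Next, take $L=1$ and $\omega(t)=K\sqrt t$. Then $\varrho=K^2$, so $\eta_0-\eta^*$ has exact order $K^4$ as $K\to0$. Here $d\eta_0/dK=-\frac23r^{3/2}$, where $r+K\sqrt r=1$. Corollary 3.3 therefore determines four terms of the best criterion:

$$\eta^*=\frac12-\frac23K+\frac12K^2-\frac14K^3+O(K^4).$$

**5. Conclusions.** Under the assumptions of Corollary 3.3, the semi-local criteria for the Newton–Potra method can be weakened until they are within a multiple of $L\varrho^2$ of the solvability limit. A gap of this order is unavoidable, and for small moduli it already occurs for scalar equations. We have not determined the best multiple. The linear modulus $\omega(t)=Kt$, which corresponds to $p=1$, is not covered by our two-sided estimate.
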